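# Necessary and sufficient conditions for asymptotic normality in the maximum entropy models on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy models attach one parameter to each vertex of a weighted graph and have the degree sequence as sufficient statistic. Yan, Zhao and Qin (2013) proved, under growth restrictions on the parameters, that any fixed number of the maximum likelihood estimators are asymptotically normal. We determine exactly when this conclusion holds. For continuous and infinite discrete weights, our criterion is necessary and sufficient on the whole parameter space. For finite discrete weights with parameters bounded only from below, asymptotic normality is equivalent to the absence of isolated vertices with high probability. Under the same conditions, every linear combination of all the estimators is asymptotically normal after a deterministic shift, which cannot be omitted in general.

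## 1. Introduction

The connections of a network often carry weights, such as counts of released vesicles or differences of spike times between neurons. Hillar and Wibisono (2013) studied the distributions of largest entropy with a given expected degree sequence for three types of weights: finite discrete, continuous and infinite discrete. Binary weights give the β-model. A graph on $n$ vertices has $n$ parameters $\theta_1,\dots,\theta_n$, and only one graph is observed.

For the β-model, Chatterjee, Diaconis and Sly (2011) proved consistency of the maximum likelihood estimator (MLE), Rinaldo, Petrović and Fienberg (2013) characterized its existence, and Yan and Xu (2013) proved a central limit theorem. Hillar and Wibisono (2013) obtained consistency for weighted graphs. The closest work to ours is Yan, Zhao and Qin (2013). Write $L_n$ and $M_n$ for the smallest and largest of the sums $\theta_i+\theta_j$. They proved asymptotic normality

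- for finite discrete weights, if the parameters are bounded;
- for continuous weights, if $M_n/L_n=o(n^{1/16}/(\log n)^{1/8})$;
- for infinite discrete weights, if $e^{17M_n}/L_n^3=o(n^{1/2}/\log n)$.

They left open the behavior of linear combinations of a growing number of estimators.

Yan, Qin and Wang (2016) and Wang, Zhang and Yan (2022) treated wider classes of models, again under sufficient conditions on the extreme parameters. For sparse binary graphs, Chen, Kato and Leng (2021) studied a submodel in which most parameters coincide. Shao et al. (2021) studied a regularized MLE, reaching densities near $(\log n)/n$ for nearly homogeneous parameters. Feng, Jin, Tian and Yan (2026), who review this literature, proved asymptotic normality of a different estimator, based on cycle counts, at each vertex of diverging expected degree in a sparse β-model.

We replace the growth restrictions on the MLE by conditions that are necessary and sufficient for each individual sequence of parameters. There are three obstructions: an isolated vertex, a single edge carrying a fixed share of the variance of a degree, and a bias at the vertex with the smallest parameter. As a corollary, the second and third conditions above improve to $M_n/L_n=o(n^{1/4})$ and, for $L_n\le1\le M_n$, to $e^{M_n}/L_n^2=o(n^{1/2})$. Neither can be weakened. We also answer the question on linear combinations.

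Approximating the inverse Fisher information in such models goes back to Simons and Yao (1999) and Yan and Xu (2013). We prove an entrywise approximation that needs no bound on the ratios of the entries, using the conjugation method of Combes and Thomas (1973). We then follow the solution of the likelihood equations as the degrees move from their expected to their observed values. No uniform consistency result is used.

Section 2 states the theorems. Section 3 works out examples, and Section 4 is a discussion. The proofs are in the appendices.

## 2. Asymptotic normalities

Let $n\ge3$. The weights $a_{ij}=a_{ji}$, $i<j$, are independent. The density of $a_{ij}$ is proportional to $e^{-a(\theta_i+\theta_j)}$ with respect to counting or Lebesgue measure on a set $\Omega$. The degrees are $d_i=\sum_{j\ne i}a_{ij}$, and $\Theta$ denotes the natural parameter space.

Let $\mu(x)$ and $v(x)=-\mu'(x)$ be the mean and variance of a weight with $\theta_i+\theta_j=x$. Put
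$$\mu_{ij}=\mu(\theta_i+\theta_j),\qquad v_{ij}=v(\theta_i+\theta_j)\quad(i\ne j),\qquad v_{ii}=\sum_{j\ne i}v_{ij}.$$
Then $V=(v_{ij})$ is the Fisher information matrix. The MLE $\hat{\boldsymbol\theta}$, when it exists, is the unique solution in $\Theta$ of
$$d_i=\sum_{j\ne i}\mu(\hat\theta_i+\hat\theta_j),\qquad i=1,\dots,n.\tag{1}$$

The vector $\boldsymbol\theta$ may depend arbitrarily on $n$. We study the following property.

> **(AN)** The MLE exists with probability tending to one. For each fixed $r$ and all distinct indices $i_1,\dots,i_r$, possibly depending on $n$, the vector $\big(v_{i_ki_k}^{1/2}(\hat\theta_{i_k}-\theta_{i_k})\big)_{k\le r}$ converges in distribution to $N(0,I_r)$.

This is the conclusion of Theorems 1–3 of Yan, Zhao and Qin (2013), whose hypotheses do not depend on the labelling of the vertices; see their Remark 3. From now on we label the vertices so that
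$$\theta_1\le\theta_2\le\dots\le\theta_n.$$
The three obstructions are measured by
$$\pi_n=\sum_{i=1}^n\prod_{j\ne i}\mathbb P(a_{ij}=0),\qquad \varepsilon_n=\max_{i\ne j}\frac{v_{ij}}{v_{ii}},\qquad \chi_n=\frac1{v_{11}^{1/2}}\sum_{j=2}^n\frac{\mu_{1j}v_{1j}}{v_{jj}}.$$
Thus $\pi_n$ is the expected number of isolated vertices, which is zero for continuous weights. We also write
$$\kappa_{ij}=\tfrac12(\mu''+\alpha\mu')(\theta_i+\theta_j),$$
where $\alpha=1$ for discrete weights and $\alpha=0$ for continuous weights.

### 2.1 Finite discrete weights

Here $\Omega=\{0,\dots,q-1\}$ with $q\ge2$ fixed, and $\Theta=\mathbb R^n$.

**Theorem 1.** *Suppose that $\theta_1+\theta_2\ge-K$ for a constant $K\ge 0$.*

*(a) Property (AN), restricted to indices in $\{2,\dots,n\}$, holds if and only if $\pi_n\to0$.*

*(b) If $\theta_1$ is bounded below, then (AN) holds if and only if $\pi_n\to0$.*

*(c) In general, (AN) holds if $\pi_n\to0$ and $e^{-3\theta_1}=o\big(\sum_{j\ge2}e^{-\theta_j}\big)$. For $q=2$ these two conditions are also necessary.*

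Replacing each weight $a$ by $q-1-a$ gives the corresponding theorem for sums $\theta_i+\theta_j$ that are bounded above.

### 2.2 Continuous weights

Here $\Omega=[0,\infty)$, $\Theta=\{\boldsymbol\theta:\theta_i+\theta_j>0\text{ for }i\neq j\}$, $\mu(x)=1/x$ and $v=\mu^2$.

**Theorem 2.** *For any sequence of parameters in $\Theta$, (AN) holds if and only if $\varepsilon_n\to0$ and $\chi_n\to0$. If $\theta_1\ge0$, it holds if and only if $\varepsilon_n\to0$.*

### 2.3 Infinite discrete weights

Here $\Omega=\{0,1,\dots\}$, $\Theta$ is as in Section 2.2, $\mu(x)=1/(e^x-1)$ and $v=\mu(1+\mu)$.

**Theorem 3.** *For any sequence of parameters in $\Theta$, (AN) holds if and only if $\pi_n\to0$, $\varepsilon_n\to0$ and $\chi_n\to0$. If $\theta_1\ge0$, it holds if and only if $\pi_n\to0$ and $\varepsilon_n\to0$.*

Theorems 2 and 3 give the best conditions that can be stated in terms of $L_n$ and $M_n$.

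**Corollary 1.** *Given $0<L_n\le M_n$, consider all parameter sequences with $L_n\le\theta_i+\theta_j\le M_n$ for $i\ne j$.*

*(a) For continuous weights, all of them satisfy (AN) if and only if $M_n/L_n=o(n^{1/4})$. All those with $\theta_1\ge0$ satisfy (AN) if and only if $M_n/L_n=o(n^{1/2})$.*

*(b) For infinite discrete weights and $L_n\le1\le M_n$, all of them satisfy (AN) if and only if $e^{M_n}/L_n^2=o(n^{1/2})$.*

### 2.4 Linear combinations

**Theorem 4.** *In any of the three models, suppose that $\pi_n,\varepsilon_n,\chi_n\to0$. For finite weights, suppose also that $\theta_1+\theta_2\ge-K$. Then there are nonrandom vectors $\mathbf b\in\mathbb R^n$ such that, for every sequence of nonzero vectors $\mathbf c\in\mathbb R^n$,*
$$\frac{\mathbf c^T(\hat{\boldsymbol\theta}-\boldsymbol\theta-\mathbf b)}{(\mathbf c^TV^{-1}\mathbf c)^{1/2}}\ \xrightarrow{d}\ N(0,1).$$
*If $\theta_1\ge0$, or if the weights are finite, one may take $\mathbf b=V^{-1}\boldsymbol\zeta+\boldsymbol\varphi$, where*
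$$\zeta_i=\sum_{j\ne i}\kappa_{ij}\Big(\frac1{v_{ii}}+\frac1{v_{jj}}\Big).$$
*Here $\boldsymbol\varphi=0$ for continuous weights, and for discrete weights*
$$\varphi_i=\mathbb E\,\phi\Big(\max\Big\{\frac{d_i-\mathbb Ed_i}{v_{ii}},\ v_{ii}^{-2}-1\Big\}\Big),\qquad \phi(y)=y-\log(1+y).$$

The hypotheses of Theorem 4 hold under the conditions for (AN) in Theorems 1(b), 1(c), 2 and 3.

**Remark 1.** The condition $\varepsilon_n\to0$ is the analogue of the leverage condition of Huber (1973) for least squares. The quantity $\chi_n$ concerns vertex 1 alone. Indeed, in Theorems 2 and 3, if $\pi_n,\varepsilon_n\to0$, Proposition 2 below shows that (AN) holds for all other indices and that
$$v_{11}^{1/2}(\hat\theta_1-\theta_1)=-v_{11}^{-1/2}(d_1-\mathbb Ed_1)+\chi_n+o_p(1+\chi_n).\tag{2}$$
Both $\chi_n$ and $\mathbf b$ describe second-order biases of the type considered by Cox and Snell (1968). Graham (2017) found a related bias for covariate effects in network models.

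**Remark 2.** For discrete weights, suppose that $\pi_n\to0$ is weakened to $\min_iv_{ii}\to\infty$. The sufficiency statements of Theorems 1–3 then hold for the MLE computed after deleting the isolated vertices. See Step 6 in Appendix B.

## 3. Examples

The first two examples are the simulation designs of Yan, Zhao and Qin (2013).

**Example 1.** Take continuous weights with $\theta_i=\widetilde M+i\widetilde M^2/n$ and $1\le\widetilde M\le n$. Then $v_{ij}$ is proportional to $(2n/\widetilde M+i+j)^{-2}$, so $\varepsilon_n$ has exact order $\widetilde M/n$. Hence (AN) holds if and only if $\widetilde M=o(n)$. This agrees with their quantile plots, which fit well at $\widetilde M=n^{1/2}$ and fail at $\widetilde M=n$.

**Example 2.** Take infinite discrete weights with $\theta_i=0.1+i\tau(\log n)/n$ and $\tau>0$. The $v_{ij}$, $i\neq j$, are bounded, and both $v_{ii}$ and $-\log\mathbb P(d_i=0)$ have exact order $e^{-\theta_i}n/\log n$. Hence (AN) holds if and only if $\tau<1$. The earlier theorem covers $\tau<1/68$. At $\tau=1$ the MLE failed to exist in all of their simulations.

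**Example 3.** Take the β-model with equal parameters and edge probability $p\le1/2$. Then $\pi_n=n(1-p)^{n-1}$, so (AN) holds if and only if $np-\log n\to\infty$.

**Example 4.** Take continuous weights with $\theta_1=L_n-M_n/2$ and $\theta_2=\dots=\theta_n=M_n/2$, where $M_n/L_n\sim cn^{1/4}$. Then $\varepsilon_n\to0$ and $\chi_n\to c^2$. By (2), $v_{11}^{1/2}(\hat\theta_1-\theta_1)$ converges to $N(c^2,1)$.

**Example 5.** Take continuous weights with all $\theta_i=1$, and let $\mathbf c=(1,\dots,1)^T$. Then $b_i=2/(n-1)$ and $\mathbf c^TV^{-1}\mathbf c=2n/(n-1)$. Theorem 4 gives $\sum_i(\hat\theta_i-\theta_i)\xrightarrow{d}N(2,2)$. So the shift is needed even for constant parameters.

## 4. Summary and discussion

For continuous and infinite discrete weights we have characterized (AN) on the entire parameter space. For finite discrete weights with parameters bounded below, the MLE is asymptotically normal as soon as it exists with high probability.

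Some cases are not settled here. For finite weights, we do not treat sums $\theta_i+\theta_j$ that are unbounded in both directions, and the necessity in Theorem 1(c) is proved only for $q=2$. Also, (AN) concerns all choices of indices. When $\varepsilon_n\not\to0$, particular coordinates may still be asymptotically normal, and we do not determine which.

## Appendix A. The Fisher information matrix

We drop the subscript $n$ and take $n$ large. The constants in $\lesssim$ and $\asymp$ depend only on $q$ and $K$. Put
$$\sigma_i=v_{ii}^{-1/2},\qquad Z_i=\sigma_i(d_i-\mathbb Ed_i),\qquad A_{ij}=\sigma_i\sigma_jv_{ij}\ (i\ne j),\qquad A_{ii}=0,$$
so that $\operatorname{Cov}(Z)=I+A$. All lemmas and propositions below assume that
$$\varepsilon\to0,\qquad \alpha\max_i\sigma_i\to0,\qquad \theta_1+\theta_2\ge-K\ \text{ for finite weights}.\tag{3}$$

Let $\ell(x)$ equal $1$, $x$ and $\min(x,1)$ for finite, continuous and infinite discrete weights respectively. For $x\ge-K$ in the first case, and $x>0$ in the others,
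$$\mu(x)\asymp e^{-\alpha x}/\ell(x),\qquad v(x)\asymp e^{-\alpha x}/\ell(x)^2.\tag{4}$$
Hence $\mu^2\lesssim v\lesssim\mu^2+\alpha\mu$. Also, $v(x)$ and $e^{\alpha x}\mu(x)$ are nonincreasing up to constant factors.

For $j\ge2$ we have $\theta_j\ge-K/2$ in the finite case and $\theta_j>0$ otherwise. For these $j$ define
$$u_j=\log\ell(\theta_j),\qquad w_j=e^{-\alpha\theta_j-u_j},\qquad W_j=\sum_{k\ge2}w_ke^{-|u_j-u_k|},\qquad t_j=(w_j/W_j)^{1/2}.$$
Sums over $j$ or $k$ with no stated range run over $\{2,\dots,n\}$.

**Lemma 1.**

*(i) For distinct $i,j\ge2$, we have $A_{ij}\asymp t_it_je^{-|u_i-u_j|}$ and $\mu_{ij}(\sigma_i+\sigma_j)\lesssim\min(t_i,t_j)$.*

*(ii) The sum of $t_j^2$ over those $j$ with $u_j$ in a given interval of length one is at most $e$. Consequently $\sup_u\sum_jt_j^2e^{-\gamma|u-u_j|}$ is bounded for each fixed $\gamma>0$.*

*(iii) We have $t_j\le t_2\lesssim\sqrt\varepsilon$, $\sum_jt_j^3\to0$ and $\alpha\sum_jt_j^2\sigma_j\to0$.*

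*(iv) The eigenvalues of $I+A$ lie in $[c,2]$ for a constant $c>0$.*

*Proof.* Since $\ell(\theta_i+\theta_j)\asymp e^{\max(u_i,u_j)}$ for $i,j\ge2$, (4) gives
$$v_{ij}\asymp w_iw_je^{-|u_i-u_j|},\qquad\mu_{ij}\lesssim w_i,\qquad w_j^2\asymp v(2\theta_j)\lesssim v_{1j}\le\varepsilon v_{jj}.$$
Sum the first relation over $i\ne1,j$. The missing terms $v_{1j}$ and $w_j^2$ are $O(\varepsilon v_{jj})$, so
$$v_{jj}\asymp w_jW_j,\qquad t_j\asymp w_j\sigma_j\asymp(\sigma_jW_j)^{-1},\qquad t_j^2\lesssim\varepsilon.\tag{5}$$
By definition $W_j\le e^{|u_i-u_j|}W_i$. Part (i) now follows from (5), from $\mu_{ij}\sigma_i\lesssim w_i\sigma_i$, and from
$$\mu_{ij}^2\sigma_i^2\lesssim v_{ij}/v_{ii}\asymp w_je^{-|u_i-u_j|}/W_i\le t_j^2 .$$

For (ii), if $u_j$ lies in the interval, then $eW_j$ is at least the sum of the $w_k$ with $u_k$ in that interval.

For (iii), note that $u_j$ is nondecreasing in $j$ and $w_je^{u_j}$ is nonincreasing. Therefore
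$$t_j\le t_2,\qquad w_jW_j\le w_2W_2,\qquad W_j\ge(j-1)w_j.\tag{6}$$
Thus $t_j^2\lesssim\min(\varepsilon,1/j)$, and $\sum_jt_j^3\lesssim\sqrt\varepsilon$. Now let $\alpha=1$. By (ii), the indices with $u_j=0$ contribute at most $e\max_i\sigma_i$ to $\sum_jt_j^2\sigma_j$. The other indices have $0<\theta_j<1$, so $w_j\ge1/e$ and $\sigma_j\lesssim t_j$. This proves (iii).

For (iv), the identity $x^TVx=\sum_{1\le i<j\le n}v_{ij}(x_i+x_j)^2$ gives the upper bound. Keeping only the pairs with $i\ge2$ gives
$$x^TVx\gtrsim\sum_j(w_jW_j-2w_j^2)x_j^2+\sum_{j,k}e^{-|u_j-u_k|}w_jx_jw_kx_k\gtrsim\sum_jv_{jj}x_j^2,$$
by (5) and because $e^{-|u|}$ is a positive definite function. Finally, $v_{11}x_1^2\le2x^TVx+2\sum_jv_{1j}x_j^2\lesssim x^TVx$. ∎

Let $B=(A_{ij})_{i,j\ge2}$, and let $G=I-(I+B)^{-1}=B(I+B)^{-1}$.

**Proposition 1.** *There is a constant $\gamma>0$ such that $|G_{ij}|\lesssim t_it_je^{-\gamma|u_i-u_j|}$ for all $i,j\ge2$.*

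*Proof.* Fix $i$, let $0<\gamma\le1/4$, and put $\Gamma=\operatorname{diag}(e^{\gamma|u_k-u_i|})_{k\ge2}$. By Lemma 1(i),
$$|(\Gamma B\Gamma^{-1}-B)_{jk}|\le B_{jk}\big(e^{\gamma|u_j-u_k|}-1\big)\lesssim\gamma\,t_jt_ke^{-|u_j-u_k|/2}.$$
The Schur test with the vector $(t_k)$, together with Lemma 1(ii), shows that this matrix has operator norm $O(\gamma)$. By Lemma 1(iv), a small constant $\gamma$ therefore gives $\|\Gamma(I+B)^{-1}\Gamma^{-1}\|\lesssim1$.

The columns $B_i,B_j$ of $B$ satisfy $\|\Gamma B_i\|\lesssim t_i$ and $\|\Gamma^{-1}B_j\|\lesssim t_je^{-\gamma|u_i-u_j|}$, by Lemma 1(i) and (ii). The result follows from $G_{ji}=B_{ji}-B_j^T(I+B)^{-1}B_i$. ∎

Vertex 1 needs separate estimates, since $\theta_1$ may be negative and large in absolute value. For $j\ge2$ put
$$p_j=v_{1j}/v_{jj},\qquad h_j=\sigma_j\mu_{1j},\qquad\rho=\min_{k\ge2}\sigma_k/\sigma_1,\qquad J=\{j\ge2:u_j\le u_2+1\}.$$
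Then $h_j^2\lesssim p_j\le\varepsilon$, $A_{1j}=p_j\sigma_1/\sigma_j\le p_j/\rho$, and $\chi=\sum_jA_{1j}h_j$.

**Lemma 2.**

*(i) We have $\rho\gtrsim1$, $t_2\rho\lesssim\sqrt\varepsilon$ and $\chi\lesssim\sqrt\varepsilon\rho$.*

*(ii) We have $\sum_jA_{1j}^2\le\varepsilon$ and $\sum_jA_{1j}t_j\lesssim\sqrt\varepsilon$.*

*(iii) For $j\in J$, $t_jp_j\lesssim\sqrt\varepsilon A_{1j}$. For $j\notin J$, $h_j\lesssim t_j$.*

*(iv) Suppose that $\theta_1\ge0$, or that the weights are finite and $\theta_1\ge-K$. Then $h_j\lesssim t_j$ for all $j\geq 2$, and $\chi\lesssim\sqrt\varepsilon$.*

*Proof.* Since $v$ is nonincreasing up to a constant, $v_{11}\gtrsim v_{jj}$ for all $j$, so $\rho\gtrsim1$. By (5) and (6), $\rho\asymp\sigma_2/\sigma_1$.

Consider $j\ge2$ outside $J$. This cannot occur for finite weights. It forces $\theta_j>e\theta_2\ge e|\theta_1|$, and for infinite discrete weights it also forces $\theta_2<1/e$. By (4), $v_{1j}\asymp v_{2j}$ and $\mu_{1j}\asymp\mu_{2j}$. Hence
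$$h_j\lesssim t_j,\qquad A_{1j}\lesssim A_{2j}\lesssim t_2t_je^{-|u_j-u_2|}\qquad(j\notin J).$$

Next, $\sum_jA_{1j}^2=\sum_jp_jv_{1j}/v_{11}\le\varepsilon$. To complete (ii), use Lemma 1(ii), with the Cauchy–Schwarz inequality on $J$ and the last display outside $J$.

For $j\in J$ we have $W_j\asymp W_2$, and so $t_j\sigma_j\asymp t_2\sigma_2$ by (5). Therefore
$$v_{11}\lesssim\varepsilon\sum_{j\in J}\sigma_j^{-2}+v_{22}\lesssim v_{22}(\varepsilon t_2^{-2}+1),$$
which gives $t_2\rho\lesssim\sqrt\varepsilon$. On $J$ we also have $t_jp_j=A_{1j}t_j\sigma_j/\sigma_1\asymp A_{1j}t_2\rho$. This proves (iii).

The monotonicity of $e^{\alpha x}\mu(x)$ gives $\mu_{1j}/w_j\lesssim\mu_{12}/w_2$ on $J$. Thus $\mu_{1j}/v_{jj}\lesssim\mu_{12}/v_{22}\lesssim\sqrt\varepsilon\sigma_2$ there. So $J$ contributes $O(\sqrt\varepsilon\rho)$ to $\chi$, and the other indices contribute $O(\sqrt\varepsilon)$ by (ii) and (iii). This proves (i).

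In case (iv), (4) gives $\mu_{1j}\lesssim w_j$. The claims follow from (5) and (ii). ∎

**Lemma 3.**

*(i) For nonrandom unit vectors $g\in\mathbb R^n$, each moment of $g^TZ$ is bounded uniformly in $n$ and $g$, and $g^TZ/\operatorname{Var}(g^TZ)^{1/2}\xrightarrow{d}N(0,1)$.*

*(ii) For square integrable $F_i(d_i)$, we have $\operatorname{Var}\sum_{i=1}^nF_i(d_i)\le2\sum_{i=1}^n\operatorname{Var}F_i(d_i)$.*

*Proof.* Write $g^TZ=\sum_{1\le i<j\le n}g_{ij}(a_{ij}-\mu_{ij})$, with $g_{ij}=\sigma_ig_i+\sigma_jg_j$. Its variance lies in $[c,2]$, and (3) gives $\max|g_{ij}|(v_{ij}^{1/2}+\alpha)\to0$ uniformly in $g$. In all three models,
$$\mathbb E|a_{ij}-\mu_{ij}|^k\le C_kv_{ij}(v_{ij}^{1/2}+\alpha)^{k-2}\qquad(k=3,4,\dots).$$
So the sum of the $k$th absolute moments of the summands tends to zero. Rosenthal's inequality and Lyapunov's theorem give (i).

For (ii), take the Hoeffding decomposition of each $F_i(d_i)$ with respect to the independent weights. A nonempty set of edges indexes a nonzero term for at most two values of $i$. ∎

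## Appendix B. Proofs of Theorems 1–3

Put $\chi^*=\sigma_1\sum_j\kappa_{1j}/v_{jj}$.

**Proposition 2.** *Assume (3) and $\pi\to0$. Then the MLE exists with probability tending to one. For any indices $i=i_n\ge2$,*
$$v_{ii}^{1/2}(\hat\theta_i-\theta_i)=-Z_i+o_p(1),\qquad v_{11}^{1/2}(\hat\theta_1-\theta_1)=-Z_1+\chi^*+o_p(1+\chi).$$

**A convention.** The symbol $U_i$ stands for a family of random variables $U_i\ge1$ with $\sup_{n,i}\mathbb EU_i^k<\infty$ for every $k$. The symbol $U$ stands for such a variable that does not depend on $i$. These variables may change at each occurrence. They never depend on the parameter $s$ introduced below.

The class is closed under sums and products. By Minkowski's inequality, $\sum_jc_{ij}U_j\le(\sum_jc_{ij})U_i$ for nonrandom $c_{ij}\ge0$. Since $\sum_jt_j^3\to0$, we have $\max_{i\ge2}t_iU_i=o_p(1)$.

We work on an event $\mathcal E$ with probability tending to one. On it, the finitely many variables below of the form $\max_it_iU_i$, or of the form $\delta U$ with nonrandom $\delta\to0$, are smaller than suitable constants.

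*Proof.* **Step 1: the equations.** For $\boldsymbol\theta'\in\Theta$, set $y_i=\theta_i-\theta_i'$ if $\alpha=0$, and $y_i=e^{\theta_i-\theta_i'}-1$ if $\alpha=1$. With $y_{ij}=y_i+y_j+\alpha y_iy_j$, we can write
$$\mu(\theta_i'+\theta_j')-\mu_{ij}=v_{ij}y_{ij}+Q_{ij}(y_{ij}).\tag{7}$$
The expression (7) has the sign of $y_{ij}$. Moreover $|\kappa_{ij}|\lesssim v_{ij}\mu_{ij}$, and for admissible $y$ with $\mu_{ij}y\le1/2$,
$$|Q_{ij}(y)|\lesssim v_{ij}\mu_{ij}y^2,\qquad|Q_{ij}(y)-\kappa_{ij}y^2|\lesssim v_{ij}\mu_{ij}^2|y|^3.\tag{8}$$
Indeed, for continuous and infinite discrete weights, direct calculation gives
$$Q_{ij}(y)=\frac{v_{ij}\mu_{ij}y^2}{1-\mu_{ij}y},\qquad\kappa_{ij}=v_{ij}\mu_{ij}.\tag{9}$$
For finite weights, $\mu(\theta_i'+\theta_j')=f(x(1+y_{ij}))$. Here $x=e^{-\theta_i-\theta_j}\asymp\mu_{ij}\asymp v_{ij}$ and $f(x)=\sum_{a<q}ax^a/\sum_{a<q}x^a$. Each derivative of $f$ is bounded on $[0,\infty)$, so (8) follows from Taylor's formula. For $q=2$ one finds $\kappa_{ij}=-v_{ij}\mu_{ij}$.

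In a regular minimal exponential family, the mean map is a homeomorphism from the natural parameter space onto the interior of the convex support (Brown, 1986, Theorem 3.6). For $0\le s<1$, the point $\mathbb E\mathbf d+s(\mathbf d-\mathbb E\mathbf d)$ lies in that interior. It is therefore the expected degree sequence of a parameter $\boldsymbol\theta(s)\in\Theta$, which is continuous in $s$ and has $\boldsymbol\theta(0)=\boldsymbol\theta$.

Take $\boldsymbol\theta'=\boldsymbol\theta(s)$. Define $X_i=y_i/\sigma_i$ and $H_i=\sum_{j\ge2}A_{ij}X_j$ for all $i$. For $i\ge2$ define
$$R_i=\sigma_i\sum_{j\ge2,\,j\ne i}Q_{ij}(y_{ij}),\qquad S_i=\sigma_iQ_{1i}(y_{1i}),$$
and let $T=\sum_j(\sigma_1/\sigma_j)S_j$. Summing (7) gives
$$sZ_i=X_i+(1+\alpha y_i)(H_i+A_{1i}X_1)+R_i+S_i\qquad(i\ge2),\tag{10}$$
$$sZ_1=X_1+(1+\alpha y_1)H_1+T.\tag{11}$$

Put $Y=2(1+\rho^{-1})(1+|Z_1|)$, which is of type $U$. Consider the inequalities
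$$|X_1|\le\rho Y,\qquad|X_i|\le2(Y+|Z_i|),\qquad|H_i|\le1\qquad(i\ge2).\tag{12}$$
They hold at $s=0$. In Steps 2–5 we show that on $\mathcal E$, whenever they hold at some $s$, they hold there strictly. By continuity they then hold on all of $[0,1)$.

Assume (12). Then $|y_1|\le\sigma_iY$ and $A_{1i}|X_1|\le\varepsilon Y$ for all $i\ge2$. In particular $\alpha|y_1|\le1/2$ on $\mathcal E$.

**Step 2: the nonlinear terms.** For distinct $i,j\ge2$ we have $|y_{ij}|\le(\sigma_i+\sigma_j)U_iU_j$. By Lemma 1(i),
$$\mu_{ij}|y_{ij}|\le\min(t_i,t_j)U_iU_j\le\max_kt_kU_k^2\le1/2.$$
So (8) gives $|Q_{ij}(y_{ij})|\le v_{ij}\min(t_i,t_j)(\sigma_i+\sigma_j)U_iU_j$, and
$$|R_i|\le\Big(t_i+\sum_jA_{ij}t_j\Big)U_i\le t_iU_i.\tag{13}$$

For the edges at vertex 1 we have $|y_{1i}|\le\sigma_iU_i$. If $\mu_{1i}y_{1i}\le1/2$, then (8) gives $|S_i|\le p_ih_iU_i$.

Otherwise $1\le h_iU_i$. In this case we use (10), which together with (12) and (13) gives $|S_i|\le U_i$. Hence $|S_i|\le h_i^3U_i$. Since $h_i^2\lesssim p_i$, in both cases
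$$|S_i|\le p_ih_iU_i,\qquad\text{and therefore}\qquad|T|\le\chi U.\tag{14}$$

**Step 3: the terms $H_i$.** Put $\Delta=\sqrt\varepsilon(|X_1|+\chi)$ and $D_j=(1+\alpha y_j)A_{1j}X_1+R_j+S_j$. By (12) and Lemma 2(i), $\Delta\le\sqrt\varepsilon\rho U$. Equation (10) implies
$$H_i=\sum_jG_{ij}(sZ_j-\alpha y_jH_j-D_j)\qquad(i\ge2).$$
By Proposition 1, row $i$ of $G$ has Euclidean norm $O(t_i)$. So Lemma 3(i) and Proposition 1 give
$$|H_i|\le t_i(U_i+Cm_i),\qquad\text{where}\quad m_i=\sum_je^{-\gamma|u_i-u_j|}t_j\big(\alpha|y_jH_j|+|D_j|\big).$$

By (13), (14) and Lemma 2(iii),
$$t_j|D_j|\le\big(t_j^2+t_jA_{1j}|X_1|+\sqrt\varepsilon A_{1j}h_j\big)U_j.$$
For the first term we use Lemma 1(ii). For the other two we bound the exponential factor by one and use Lemma 2(ii). Thus the $D_j$ contribute at most $U_i+\Delta U$ to $m_i$.

In the remaining part of $m_i$, insert the bound on $|H_j|$, together with $|y_j|\le\sigma_jU_j$ and $e^{-\gamma|u_i-u_j|}m_j\le m_i$. This gives
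$$m_i\le U_i+\Delta U+\Big(\alpha\sum_jt_j^2\sigma_j\Big)U\,m_i.$$
By Lemma 1(iii), the coefficient of $m_i$ on the right is at most $1/2$ on $\mathcal E$. Hence, using $t_i\rho\lesssim\sqrt\varepsilon$,
$$|H_i|\le t_i(U_i+\Delta U)\le t_iU_i+\varepsilon U.\tag{15}$$
In particular, on $\mathcal E$ we have $|H_i|\le1/8$ and $|R_i|\le1/8$ for all $i\ge2$.

**Step 4: the term $X_1$.** From (10) and (13)–(15),
$$|X_i-sZ_i|\le\{t_i(1+\Delta)+A_{1i}|X_1|+p_ih_i\}U_i\le\sqrt\varepsilon\,U_i\qquad(i\ge2).\tag{16}$$
Multiply the first bound by $A_{1i}$ and sum over $i$. By Lemma 2(ii) and Lemma 3(i), $|\sum_jA_{1j}Z_j|\le\sqrt\varepsilon U$. Lemma 2(ii) and (11) then give
$$|X_1-sZ_1+T|\le2|H_1|\le\sqrt\varepsilon(1+\Delta)U.\tag{17}$$
By (14) and Lemma 2(i),
$$|X_1|\le|Z_1|+\sqrt\varepsilon\rho U,\tag{18}$$
which is less than $\rho Y$ on $\mathcal E$. Absorbing the term $\varepsilon|X_1|U$ in (17) also gives
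$$|X_1|\le(1+\chi)U.\tag{19}$$

**Step 5: the terms $X_i$.** Suppose that $|X_i|=2(Y+|Z_i|)$ for some $i\ge2$. Then $|y_i|\ge2|y_1|$, so $y_{1i}=y_i(1+\alpha y_1)+y_1$ satisfies $y_{1i}X_i\ge0$.

The total contribution of the edge $\{1,i\}$ to (10) is $p_iX_i+(1+\alpha y_i)A_{1i}X_1+S_i$. By (7) it has the sign of $y_{1i}$. Therefore
$$(1-p_i)|X_i|\le|Z_i|+(1+|X_i|)/8+1/8.$$
For $p_i\le1/8$ this contradicts $|X_i|\ge2+2|Z_i|$. So all the inequalities in (12) are strict, and (12)–(19) hold on $\mathcal E$ for every $s<1$.

**Step 6: the limit $s\to1$.** For a fixed graph in $\mathcal E$, the vector $y(s)$ is bounded by (12). So it converges along some sequence $s\to1$. For unbounded weights, $\mu(\theta_i(s)+\theta_j(s))\le\max(d_i,\mathbb Ed_i)$, so the sums $\theta_i(s)+\theta_j(s)$ stay away from zero.

The limit can thus fail to lie in $\Theta$ only if the weights are discrete and some $\theta_i(s)\to+\infty$. All coordinates are bounded below, so this forces $d_i=0$. If no vertex is isolated, the limit therefore solves (1) and is the MLE. All the bounds above then hold at $s=1$.

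If isolated vertices are present in a nonempty graph, they are exactly the coordinates tending to $+\infty$. The other coordinates converge to a solution of (1) for the remaining graph. This justifies Remark 2, because under (3) any fixed number of given vertices are nonisolated with probability tending to one.

Since $\pi\to0$, we now include the absence of isolated vertices in $\mathcal E$, and set $s=1$.

**Step 7: the expansions.** Put $\omega_j=y_{1j}/\sigma_j$ and $\eta=\sqrt\varepsilon+1/\rho$. By (16) and (18), $|\omega_j-Z_j|\le\eta U_j$. We claim that
$$|S_j-\sigma_j^3\kappa_{1j}Z_j^2|\le\eta\,p_jh_jU_j.$$
If $\mu_{1j}y_{1j}\le1/2$, this follows from (8) and $h_j\lesssim\eta$. Otherwise it follows from (14) and $1\le h_jU_j$.

Multiply by $\sigma_1/\sigma_j$ and sum. Since $\eta\chi\lesssim\sqrt\varepsilon(1+\chi)$, we obtain
$$T=\sigma_1\sum_j\sigma_j^2\kappa_{1j}Z_j^2+o_p(1+\chi).$$
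The first term on the right has mean $\chi^*$. By Lemma 3, its variance is $O(\sum_jA_{1j}^2h_j^2)=O(\varepsilon^2)$.

Now (17) and (19) give $X_1=Z_1-\chi^*+o_p(1+\chi)$, and (16) gives $X_i=Z_i+o_p(1)$ for $i=i_n\ge2$. For any sequence of indices $i=i_n\ge1$ we have $\alpha y_i=o_p(1)$, so $v_{ii}^{1/2}(\hat\theta_i-\theta_i)=-X_i(1+o_p(1))$. ∎

*Proof of Theorems 1–3.*

**Existence of the MLE forces $\pi\to0$.** Let the weights be discrete. Equation (1) has no solution if some $d_i=0$. So the probability of an isolated vertex tends to zero, and so does $\delta=\max_i\mathbb P(d_i=0)$.

The probability $\mathbb P(a_{ij}=0)$ increases with $\theta_i+\theta_j$. Let $c_0\in(0,1)$ be its value when $\theta_i+\theta_j=2$. If $m$ vertices have $\theta_i<1$, they contribute at most $m\min(\delta,c_0^{m-1})$ to $\pi$. This tends to zero uniformly in $m$.

Let $N$ count the isolated vertices with $\theta_i\ge1$. For two such indices,
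$$\mathbb P(d_i=d_j=0)=\frac{\mathbb P(d_i=0)\mathbb P(d_j=0)}{\mathbb P(a_{ij}=0)}\le\frac{\mathbb P(d_i=0)\mathbb P(d_j=0)}{c_0}.$$
The second moment inequality gives $\mathbb P(N>0)\ge\mathbb EN/(1+\mathbb EN/c_0)$. Hence $\mathbb EN\to0$, and $\pi\to0$.

**For unbounded weights, (AN) forces $\varepsilon\to0$.** Suppose that $v_{ij}/v_{ii}\ge c>0$ along a subsequence, for some indices $i\ne j$ depending on $n$. In both models $v(x)\le x^{-2}$, so $\theta_i+\theta_j\le c^{-1/2}\sigma_i$. Under (AN), the event
$$\{\hat\theta_i-\theta_i<-c^{-1/2}\sigma_i,\ \ \hat\theta_j<\theta_j\}$$
has a positive limiting probability. But it implies $\hat\theta_i+\hat\theta_j<0$, which is impossible.

**The remaining assertions.** For discrete weights, $\mathbb P(a_{ij}=0)\ge e^{-Cv_{ij}}$ in the range considered. So $\pi\to0$ implies $\min_iv_{ii}\to\infty$. For finite weights the $v_{ij}$, $i\neq j$, are bounded, so it also implies $\varepsilon\to0$. We may therefore assume (3) and $\pi\to0$.

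Since $A_{ij}\le\varepsilon$, Lemma 3(i) shows that any fixed number of the $Z_i$ are asymptotically independent standard normals. By Proposition 2, (AN) holds for the indices $i\ge2$, and it holds for all indices if $\chi\to0$. The latter condition is automatic in the cases of Lemma 2(iv).

By Step 1, $\chi^*=\chi$ for unbounded weights and $\chi^*=-\chi$ for $q=2$. In these cases, suppose that $\chi$ has a subsequential limit $c\in(0,\infty]$. Along that subsequence, $v_{11}^{1/2}(\hat\theta_1-\theta_1)$ converges to $N(\pm c,1)$ or diverges. So (AN) fails.

Finally, for finite weights put $W=\sum_je^{-\theta_j}$. By (4) and (5), $v_{ii}\asymp e^{-\theta_i}W$ for all $i$. Hence $\chi^2\asymp e^{-3\theta_1}/W$, which gives the condition in Theorem 1(c). ∎

*Proof of Corollary 1.* Put $\lambda=v(L_n)/v(M_n)$. In (a), $\lambda=(M_n/L_n)^2$. In (b), $\lambda\asymp e^{M_n}/L_n^2$. Since $\mu^2\le v$, the definitions give
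$$\varepsilon\le\lambda/(n-1),\qquad\chi\le\lambda/\sqrt{n-1}.$$
In (b) we also have $\pi\le n\exp(-(n-1)e^{-M_n})$. Theorems 2 and 3 now give sufficiency.

For necessity, take $\theta_1=L_n-M_n/2$ and all other parameters equal to $M_n/2$. Since $\mu(L_n)^2\asymp v(L_n)$, we get $\chi\asymp\sqrt n\,\lambda/(\lambda+n)$. This tends to zero only if $\lambda=o(\sqrt n)$.

For the last claim of (a), take $\theta_1=\theta_2=L_n/2$ and all other parameters equal to $M_n/2$. Then $\varepsilon\ge\lambda/(\lambda+4n)$. ∎

## Appendix C. Proof of Theorem 4

We keep the notation of Appendix B and work on $\mathcal E$ with $s=1$. Since $\chi\to0$, (19) gives $|X_1|\le U$ and $\Delta\le U$. By (10), (13) and (15),
$$|(AX)_i|+|X_i+S_i-Z_i|\le(t_i+A_{1i})U_i\qquad(i\ge2).\tag{20}$$

Call a vector *negligible* if its entries are bounded on $\mathcal E$ by $e_iU_i$, where the $e_i$ are nonrandom and $\sum_ie_i^2\to0$. Its Euclidean norm is then $o_p(1)$.

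For $i\ge2$ put $r_i=t_i+A_{1i}+h_i+\alpha\sigma_i$. Lemmas 1 and 2 give
$$\sum_{i\ge2}r_i^2(t_i+A_{1i})^2\to0.\tag{21}$$
For the term $h_i^2t_i^2$, use $h_i^2\lesssim\varepsilon$ on $J$ and $h_i\lesssim t_i$ outside $J$.

Set $R_1=S_1=0$. By (10), (11), (14), (17), (20) and (21),
$$(I+A)X-Z+R+S\quad\text{is negligible}.\tag{22}$$
We now replace each nonlinear term by a sum of functions of single degrees.

**The vector $R$.** We have $|X_i-Z_i|\le r_iU_i$ for $i\geq 2$. Hence, for distinct $i,j\ge2$,
$$|y_{ij}-\sigma_iZ_i-\sigma_jZ_j|\le(\sigma_ir_i+\sigma_jr_j)U_iU_j.$$
By (8) and Lemma 1(i),
$$|Q_{ij}(y_{ij})-\kappa_{ij}(\sigma_iZ_i+\sigma_jZ_j)^2|\le v_{ij}\min(t_i,t_j)(\sigma_ir_i+\sigma_jr_j)U_iU_j.$$
The resulting error in $R_i$ is at most $(t_ir_i+\sum_jA_{ij}t_jr_j)U_i$. It is negligible, by (21) and $\|A\|\le1$.

The cross term of the square contributes $2Z_i\sum_{j\ge2,\,j\ne i}\sigma_i^2\sigma_j\kappa_{ij}Z_j$. The coefficients in this sum are $O(t_iA_{ij})$, so Lemma 3(i) bounds the contribution by $t_i^2U_i$. Thus $R-R^0$ is negligible, where
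$$R^0_1=0,\qquad R_i^0=\sigma_i\sum_{j\ge2,\,j\ne i}\kappa_{ij}(\sigma_i^2Z_i^2+\sigma_j^2Z_j^2)\quad(i\ge2).$$

**The vector $S$.** We construct functions $\Psi_i$, with $\Psi_1=0$ and $|\Psi_i(x)|\lesssim p_ih_i(1+|x|)^4$ for $i\geq 2$, such that $(S_i-\Psi_i(Z_i))_i$ is negligible. There are three cases.

If $\theta_1\ge0$, then $p_i\lesssim h_i(h_i+\alpha\sigma_i)\lesssim t_ir_i$. By (14) and (21), we may take $\Psi_i=0$.

If the weights are finite, then $p_i\asymp e^{-\theta_1}/W$, $h_i\asymp e^{-\theta_1}t_i$ and $\sum_jt_j^2=1$. So $\sum_jp_j^2h_j^2\lesssim\varepsilon\chi^2$, and again we take $\Psi_i=0$.

In the remaining case, (9) gives $S_i=\psi_i(\omega_i)$, where
$$\psi_i(\omega)=\frac{p_ih_i\omega^2}{1-h_i\omega},\qquad\psi_i'(\omega)=p_i\{(1-h_i\omega)^{-2}-1\}\ge-\tfrac12\qquad(\omega<1/h_i).$$
The map $\omega\mapsto x=\omega+\psi_i(\omega)$ is an increasing bijection onto $\mathbb R$, and $|\omega|\le2|x|$. Define $\Psi_i(x)=\psi_i(\omega)$. Then $|\Psi_i'(x)|\le\min(1,2|\psi_i'(\omega)|)$.

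Treat $h_i|x|\le1/4$ and $h_i|x|>1/4$ separately, using $h_i^2\lesssim p_i$ in the second case. This gives $|\Psi_i'(x)|\lesssim p_ih_i(1+|x|)^3$. By (20), $|\omega_i+S_i-Z_i|\le(t_i+\sigma_1/\sigma_i)U_i$. Since $S_i=\Psi_i(\omega_i+S_i)$, it follows that
$$|S_i-\Psi_i(Z_i)|\le h_i(t_i+A_{1i})U_i,$$
which is negligible by (21).

**Return to the parameters.** For continuous weights $\hat\theta_i-\theta_i=-y_i$, and we put $\Phi_i=0$. For discrete weights $\hat\theta_i-\theta_i=-y_i+\phi(y_i)$.

In the discrete case we first show that $1+y_i\ge\sigma_i^4$ for all $i$. For $i=1$ this follows from $|y_1|\le1/2$. Suppose that it fails for some $i\ge2$. Then $y_{1i}<0$, so $\mu_{ij}y_{ij}\le1/2$ for every $j\ne i$, including $j=1$. The formulas of Step 1 give $\mu(\hat\theta_i+\hat\theta_j)\lesssim v_{ij}(1+y_i)(1+y_j)$. Summing over all $j\ne i$, and using $|(AX)_i|\le1+\varepsilon Y\le2$, we get
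$$d_i\lesssim(1+y_i)v_{ii}\{1+\sigma_i(AX)_i\}\lesssim\sigma_i^2.$$
This contradicts $d_i\ge1$.

Put $\Phi_i(x)=\sigma_i^{-1}\phi(\max\{\sigma_ix,\sigma_i^4-1\})$. Then $\phi(y_i)=\sigma_i\Phi_i(X_i)$ and $\Phi_i(0)=0$. If $\sigma_ix\ge-1/2$, then $|\Phi_i'(x)|\le2\sigma_i|x|$. Otherwise, apart from the one corner point, $|\Phi_i'(x)|\le\sigma_i^{-4}\le32\sigma_i|x|^5$.

Let $\check X_i=Z_i-\Psi_i(Z_i)$. By these bounds, (20), (21) and the construction of $\Psi_i$, the vector $(\Phi_i(X_i)-\Phi_i(\check X_i))_i$ is negligible. Its first entry is at most $\alpha\sigma_1U$.

**Conclusion.** Normalize $\mathbf c$ so that $\mathbf c^TV^{-1}\mathbf c=1$. Put $\tilde c_i=\sigma_ic_i$ and $g=(I+A)^{-1}\tilde{\mathbf c}$. By Lemma 1(iv), $\|\tilde{\mathbf c}\|\asymp\|g\|\asymp1$. Also $\operatorname{Var}(g^TZ)=1$ and $\mathbf c^Ty=g^T(I+A)X$. So (22) and the three replacements give
$$\mathbf c^T(\hat{\boldsymbol\theta}-\boldsymbol\theta)=-g^TZ+F+o_p(1),\qquad F=\sum_{i=1}^n\Big[g_i\{R_i^0+\Psi_i(Z_i)\}+\tilde c_i\Phi_i(\check X_i)\Big].$$

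Collecting the terms that involve each $Z_i$, we can write $F=\sum_{i=1}^nF_i(d_i)$. By Lemma 1(i), the following bounds hold on the whole sample space: $|F_1(d_1)|\le\alpha\sigma_1|\tilde c_1|U$, and
$$|F_i(d_i)|\le r_i\Big(|g_i|+\sum_jA_{ij}|g_j|+|\tilde c_i|\Big)U_i\qquad(i\ge2).$$
Since $\max_ir_i\to0$, Lemma 3(ii) gives $\operatorname{Var}F\to0$.

Moreover, $\mathbb EF=\mathbf c^T\mathbf b$, where
$$\mathbf b=V^{-1}\boldsymbol\zeta'+\big(\sigma_i\mathbb E\Phi_i(\check X_i)\big)_i,\qquad\zeta_i'=\sigma_i^{-1}\mathbb E\{R_i^0+\Psi_i(Z_i)\}.$$
This vector does not depend on $\mathbf c$. Lemma 3(i) now proves the limit theorem.

If $\theta_1\ge0$ or the weights are finite, then $\Psi_i=0$, and the second term of $\mathbf b$ is $\boldsymbol\varphi$. In these cases $\sigma_i|\zeta_i-\zeta_i'|\lesssim p_ih_i$ for $i\ge2$, and $\sigma_1|\zeta_1-\zeta_1'|\lesssim\chi$. Hence
$$\mathbf c^TV^{-1}(\boldsymbol\zeta-\boldsymbol\zeta')=\sum_{i=1}^ng_i\sigma_i(\zeta_i-\zeta_i')\to0,$$
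and $\boldsymbol\zeta'$ may be replaced by $\boldsymbol\zeta$. ∎
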